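\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Euw}{E_{\mathrm{uw}}}
\newcommand{\Emin}{E_{\min}}
\newcommand{\xt}{x_{\mathrm{true}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{The Phase Transition of Maximum Entropy Least Squares\\ for Random Overdetermined Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum entropy least squares follows a branch of weighted least squares solutions as a prescribed mean squared error is lowered. It was not known how far this branch stays regular, or when it ends at the true solution. We answer both questions for Gaussian $m\times n$ systems with $n/m\to\gamma<1/(1+2\ee^{-3/2})$ and independent errors of any law with a finite fourth moment.

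The branch converges uniformly to a curve defined by three scalar equations. Its Jacobian is uniformly nondegenerate down to an explicit error level $E_*$, and no further. Outside one boundary case, the branch reaches the true solution with a uniformly nondegenerate Jacobian if and only if $E_*=0$.

Sharp thresholds follow. For tall systems, the breakdown point against errors independent of the matrix is $1/(1+2\ee^{-3/2})\approx0.691$; this statement involves no nondegeneracy requirement. For Gaussian gross errors, the critical number of clean equations is asymptotic to $0.856\ldots\,m^{2/5}n^{3/5}$, whereas $\ell_1$ regression needs order $\sqrt{mn}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Ordinary least squares (OLS) is unreliable when some equations of an overdetermined system $Ax=b$ carry gross errors. Weights can repair this if they are small on the corrupted equations, but these equations are not known in advance.

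Giordano and Iavernaro \cite{GI} proposed to prescribe the weighted mean squared error (MSE) $E$ and to select the weights of largest entropy; see also \cite{BGIR}. Iavernaro, Lazzo and Pisani \cite{ILP} showed that a smooth branch of local maximizers leaves the OLS solution as $E$ decreases. They described the ways in which it may break down. They also studied its limit, assuming that it reaches $E=0$ and that the weighted normal matrices remain uniformly definite. These are hypotheses on the unknown branch. Two questions about the data are left open: how far can the branch be followed, and does it end at the right solution? The high breakdown point reported in \cite{ILP} rests on numerical experience.

The weights are proportional to $\exp(-\mu r_i^2)$, where $r$ is the residual. The method is therefore a form of graduated nonconvexity \cite{BZ} for the Welsch loss. In residual space, it has the same stationary points as the smoothed $\ell_0$ method \cite{MBJ}. For the latter, a sufficient condition of restricted isometry type is known \cite{MBGJ}, and experiments indicate that it can pass the $\ell_1$ phase transition \cite{OPAL}.

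The closest rigorous results concern one fixed loss, with $m$ proportional to $n$. For convex losses, the estimator is described by two scalar equations \cite{EBBLY,DM}. Vilucchio et al.\ \cite{VDRGK} extended this description to global minimizers of nonconvex losses, under the replicon condition of \cite{AT,Bol}; see also \cite{LAP}. The Kac--Rice method counts local minimizers \cite{MBB,AMS}. With it, Montanari and Saeed \cite{MS} proved that local minimizers obey the scalar equations when $m/n$ is large enough, and conjectured the exact threshold. These results do not locate the branch, which need not consist of global optimizers and must be followed up to the boundary of stability.

The main contribution of this paper is an exact description of the branch for Gaussian matrices (Theorems \ref{thm:global} and \ref{thm:recovery}). We compute its limit, and the level $E_*$ at which it ceases to be uniformly nondegenerate. We call recovery \emph{regular} when the branch reaches the true solution while remaining uniformly nondegenerate. Let $\alpha$ be the fraction of clean equations and $\gamma=\lim n/m$. We obtain three sharp thresholds:
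\begin{itemize}
\item for tall systems, every corrupted fraction below $1/(1+2\ee^{-3/2})$ is tolerated, whatever the law of the errors. Above this fraction, constant errors prevent recovery, regular or not;
\item regular recovery requires $\alpha\ge(1+2\ee^{-3/2})\gamma$, and the strict inequality suffices when the error magnitudes are widely spread;
\item for Gaussian errors and $\gamma\to0$, the threshold for regular recovery is $\alpha\sim0.856\ldots\,\gamma^{3/5}$, against $\sqrt{\pi\gamma/2}$ for $\ell_1$ regression.
\end{itemize}

The proof uses the fact that a continuous branch cannot cross a region without stationary points. It is then enough to exclude stationary points from a thin shell around the predicted curve. We do this by a first moment count in the manner of \cite{MBB,AMS,MS}. The key step is the variance identity \eqref{eq:var}, which shows that the count succeeds throughout the region where the replicon condition holds. A second stability margin accounts for one isolated eigenvalue and for the MSE constraint.

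Section \ref{sec:form} introduces the model and the scalar system. Section \ref{sec:local} describes the stationary points near a stable scalar solution. Section \ref{sec:global} follows the branch down to $E_*$. Section \ref{sec:asym} treats the limit $E\to0$ and the breakdown point. Two examples are solved in Section \ref{sec:ex}, and Section \ref{sec:concl} states what remains open.

\section{Mathematical formulation}
\label{sec:form}

Throughout, $c_0=2\ee^{-3/2}$ and $\gamma_0=1/(1+c_0)=0.6914\ldots$

\begin{assumption}
The matrix $A\in\RR^{m\times n}$ has independent $N(0,1)$ entries, and $n/m\to\gamma\in(0,\gamma_0)$ as $m\to\infty$. The data are $b=A\xt+e$. The errors $e_i$ are independent of each other and of $A$. Their common law $\nu$ has a finite fourth moment, and $\alpha:=\nu(\{0\})<1$.
\end{assumption}

We condition on a realization of $e_1,e_2,\dots$ whose empirical laws converge to $\nu$, both in the Wasserstein distance $W_2$ and uniformly over intervals. Almost every realization does. An event is \emph{overwhelming} if it fails with probability at most $\ee^{-cm}$ for some $c>0$ and all large $m$. One such event is
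\[
\Omega=\{\tfrac12(1-\sqrt\gamma)\sqrt m\le\sigma_{\min}(A)\le\|A\|\le2\sqrt m\}.
\]
Functions and products of vectors act entrywise, $|f|$ is the Euclidean norm, and $\av f=m^{-1}\sum_if_i$. The positive constants $c,C$ may change from line to line.

\subsection{The reduced optimality system}

The problem of \cite{ILP} is to maximize $H(w)=-\sum_iw_i\log w_i$ over $x$ and over probability vectors $w$, subject to $\sum_iw_ir_i^2=E$. We write
\[
h=\xt-x,\qquad v=Ah,\qquad r=b-Ax=e+v,
\]
\[
\omega_\mu(t)=\ee^{-\mu t^2},\qquad\psi_\mu(t)=t\,\omega_\mu(t),\qquad\varphi_\mu(t)=t^3\omega_\mu(t).
\]
For $\mu\ge0$ we have $-c_0\le\psi_\mu'\le1$. Without an argument, these functions are evaluated at $r$. The optimality conditions of \cite{ILP} are $w=\omega/(m\av\omega)$ and
\begin{equation}\label{eq:stat}
F_\mu(h):=\frac1mA^\top\psi=0,\qquad E=\frac{\av{\omega r^2}}{\av\omega}.
\end{equation}
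We call $(\mu,h)$ a \emph{stationary pair} if $F_\mu(h)=0$.

Let $J$ be the Jacobian of the full optimality system of \cite{ILP}, whose unknowns are $x$, $w$, $\mu$ and the multiplier of the normalization. The \emph{branch} starts from OLS, where $\mu=0$ and $E=\Euw$. It is defined on the maximal interval $(\Emin,\Euw]$ on which it can be continued with $J$ invertible. Along it, $dH/dE=\mu$ \cite[proof of Theorem~1]{ILP}.

For any pair $(\mu,h)$, define $E$ by \eqref{eq:stat} and set $V=\av{\omega(r^2-E)^2}$ and
\[
M=\frac1mA^\top\diag(\psi')A,\qquad\chi=\frac1mA^\top\varphi,\qquad
K=\frac1{\av\omega}\Bigl(M+\frac{2\mu}V\chi\chi^\top\Bigr).
\]

\begin{lemma}\label{lem:K}
Almost surely, at every stationary pair with $E>0$ we have $V>0$, and $J$ is invertible if and only if $K$ is. Along the branch, $K\succ0$, and $\mu>0$ for $E<\Euw$. Moreover, $d\mu/dE<0$ wherever $M\succ0$.
\end{lemma}

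\begin{proof}
If $V=0$, then $r$ is a nonzero multiple of a sign vector and $A^\top r=0$. This has probability zero.

The block of $J$ corresponding to $w$ and the normalization is invertible. Its Schur complement is, up to signs and ordering, the Jacobian of $(F_\mu/\av\omega,E)$ with respect to $(h,\mu)$. At a stationary pair this Jacobian is
\[
\frac1{\av\omega}\begin{pmatrix}M&-\chi\\-2\mu\chi^\top&-V\end{pmatrix}.
\]
Eliminating the last entry leaves $K$. Since $K=A^\top A/m$ at OLS, continuity gives $K\succ0$ on the branch. Where $M$ is invertible, $\av\omega\,dE/d\mu=-V-2\mu\chi^\top M^{-1}\chi$. Thus $\mu$ is initially positive. It cannot vanish again, because $\mu=0$ forces $E=\Euw$.
\end{proof}

In particular, the branch extends past any positive level that it approaches with $(\mu,h)$ bounded and $K$ uniformly positive definite. For $\lambda>0$, let
\[
E_\lambda=\inf\{E>\Emin:\ K\succeq\lambda I\text{ on }[E,\Euw]\},
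\]
with $E_\lambda=\Euw$ if the inequality fails at $\Euw$. This is the level at which a continuation with tolerance $\lambda$ stops. For fixed data, $E_\lambda\downarrow\Emin$ as $\lambda\downarrow0$.

\subsection{The scalar system}

Inside expectations, $e\sim\nu$ and $G\sim N(0,1)$ are independent scalars. Let
\[
\theta=(\tau,\kappa,\mu)\in\Theta:=(0,\infty)\times(0,1/c_0)\times[0,\infty).
\]
The map $t\mapsto t+\kappa\psi_\mu(t)$ is a diffeomorphism of $\RR$, so we may define
\begin{equation}\label{eq:prox}
z=e+\tau G=r+\kappa\psi_\mu(r),\quad u=\kappa\psi_\mu(r),\quad v=r-e=\tau G-u,\quad p=\frac1{1+\kappa\psi'_\mu(r)}.
\end{equation}
Then $u':=du/dz=1-p$ and $|z|/(1+\kappa)\le|r|\le|z|$. Consider the equations
\begin{equation}\label{eq:S}
\EE u'=\gamma,\qquad\EE u^2=\gamma\tau^2,
\end{equation}
which are those of \cite{EBBLY,DM} for the present loss. Gaussian integration by parts turns the first into $\EE[uG]=\gamma\tau$. Hence, at a solution, $\EE[uv]=0$ and $\EE v^2=(1-\gamma)\tau^2$.

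Set
\[
\mathcal E(\theta)=\frac{\EE[\omega r^2]}{\EE\omega},\qquad V=\EE[\omega(r^2-\mathcal E)^2],\qquad\zeta=\Bigl(\frac{2\mu\kappa}V\Bigr)^{1/2}\varphi.
\]
The third scalar equation is $\mathcal E(\theta)=E$. The two \emph{stability margins} are
\begin{equation}\label{eq:margins}
\Delta_1=1-\frac{\EE u'^2}\gamma,\qquad
\Delta_2=\frac1{\gamma\tau^2}\Bigl(\EE v^2-\min_{\beta_1,\beta_2\in\RR}\bigl\{\EE[p\,(v+\beta_1u+\beta_2\zeta)^2]+\beta_2^2\bigr\}\Bigr).
\end{equation}
Both are continuous on $\Theta$; at $\mu=0$ this follows from $\mu\varphi^2\le Cr^4$. The inequality $\Delta_1>0$ is the replicon condition. Taking $\beta_1=\beta_2=0$ gives
\begin{equation}\label{eq:D2low}
\gamma\Delta_2\ge\EE[u'(G-u/\tau)^2].
\end{equation}

For $\mu=0$, the only solution of \eqref{eq:S} is the point $\theta_0$ with $\kappa=\gamma/(1-\gamma)$ and $\tau^2=\kappa\,\EE e^2$. It lies in $\Theta$ because $\gamma<\gamma_0$. There $r=(1-\gamma)z$, $\Delta_1=\Delta_2=1-\gamma$, and $\mathcal E=E_0:=(1-\gamma)\EE e^2$.

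\begin{lemma}\label{lem:curve}
Near a solution with $\Delta_2>0$, the solutions of \eqref{eq:S} form a $C^1$ curve parameterized by $\mathcal E$. Near $\theta_0$, the parameter ranges over $\mathcal E\le E_0$.
\end{lemma}

\begin{proof}
We have $dr=p\,(G\,d\tau-u\,d\kappa/\kappa+\kappa\varphi\,d\mu)$. The fourth moment makes $\EE[uG]$, $\EE u^2$ and $\mathcal E$ of class $C^1$, up to $\mu=0$. With $a=d\tau/\tau$, the linearized equations are
\[
\EE[v\,dr]=a\,\EE v^2,\qquad\EE[u\,dr]=0,\qquad\EE\omega\,d\mathcal E=-2\mu\,\EE[\varphi\,dr]-V\,d\mu.
\]
For $\mu>0$, write $dr=p\,(av+\beta_1u+\beta_2\zeta)$, where $\beta_1=a-d\kappa/\kappa$ and $\beta_2\zeta=\kappa\varphi\,d\mu$. Then $d\mathcal E=0$ reads $\EE[\zeta\,dr]+\beta_2=0$.

In that case the last two equations say that $(\beta_1,\beta_2)$ minimizes $\EE[p(av+\beta_1u+\beta_2\zeta)^2]+\beta_2^2$. The first says that the minimum is $a^2\EE v^2$. Hence $a^2\Delta_2=0$, so $a=\beta_1=\beta_2=0$, and the implicit function theorem applies.

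At $\theta_0$, the same argument with $d\mu=0$ shows that $\mu$ is a local parameter, and $d\mathcal E/d\mu=-V<0$.
\end{proof}

Let $\theta(E)=(\tau(E),\kappa(E),\mu(E))$ be the curve issuing from $\theta_0$. We define the \emph{critical level} $E_*=E_*(\gamma,\nu)\ge0$ by requiring $(E_*,E_0]$ to be the maximal interval on which this curve exists with $\Delta_1>0$ and $\Delta_2>0$.

The \emph{state} of a pair $(\mu,h)$ consists of $\mu$ and the empirical law of the points $(e_i,r_i)$. The state of $\theta$ consists of $\mu$ and the law of $(e,r)$. The distance between two states is $|\mu-\mu'|$ plus the $W_2$ distance between their laws. Averages of continuous functions of at most quadratic growth are continuous in this distance.

\section{Local results}
\label{sec:local}

We begin with two facts on Gaussian matrices with weights of both signs. In both, $d\in[-c_0,1]^m$ is deterministic, $D=\diag(d)$, $0<\kappa<1/c_0$, and $p=1/(1+\kappa d)$.

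\begin{lemma}\label{lem:gap}
Given $\kappa$ and $\varepsilon>0$, there are $\lambda,c>0$ such that, for large $m$ and every $d$ with $\av{1-p}\ge\gamma+\varepsilon$,
\[
\PP(A^\top DA/m\succeq\lambda I)\ge1-\ee^{-cm}.
\]
\end{lemma}

\begin{proof}
Let $T$ be the set of unit vectors $f$ with $\kappa f^\top Df\le\varepsilon/2$, that is, $\sum_if_i^2/p_i\le1+\varepsilon/2$. For a standard Gaussian vector $g$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\EE\sup_{f\in T}g^\top f\Bigr)^2\le(1+\varepsilon/2)\,m\av p\le m(1-\gamma-\varepsilon/2).
\]
By Gordon's escape theorem \cite{Gor}, a uniform random subspace of codimension $k$ misses a closed spherical set of Gaussian width at most $\sqrt k-c'\sqrt m$, except with probability $\ee^{-cm}$, where $c$ depends only on $c'>0$. Apply this to the range of $A$ and intersect with $\Omega$.
\end{proof}

\begin{lemma}\label{lem:rm}
Suppose that the empirical law of $d$ converges, that $\av{1-p}\to\gamma$, and that $\av{(1-p)^2}\to\gamma(1-\Delta)$ with $\Delta>0$. Let $B$ be an $m\times(n-1)$ standard Gaussian matrix and $N=B^\top DB/m$. Let $f,f'$ be deterministic, with $\av{f^2}$ and $\av{f'^2}$ bounded. For each $\varepsilon>0$, the following events are overwhelming:
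\begin{itemize}
\item[(a)] $N\succ0$, and at least four eigenvalues of $N$ are below $\gamma\sqrt\Delta/\kappa+\varepsilon$;
\item[(b)] $|m^{-1}\log\det N-L|\le\varepsilon$, where $L=\av{\log(1+\kappa d)}+\gamma\log(\gamma/\kappa)-\gamma$;
\item[(c)] $|m^{-2}f^\top B(\kappa N)^{-1}B^\top f'-\av{pff'}|\le\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\kappa\,\partial_\kappa\av{1-p}\to\gamma\Delta>0$, so Lemma \ref{lem:gap} applies with a slightly larger $\kappa$. Thus $\Omega'=\{N\succeq\lambda I,\ \|B\|\le2\sqrt m\}$ is overwhelming for some $\lambda>0$. On $\Omega'$, normalized traces of Lipschitz functions of $N$, and the form in (c), are $Cm^{-1/2}$-Lipschitz functions of $B$ in the Frobenius norm. By Lipschitz extension and Gaussian concentration, it suffices to find their limits in probability.

By the Marchenko--Pastur theorem for real weights \cite{SB}, the spectral measure of $N$, normalized by $m$, converges to a measure of mass $\gamma$. Its Stieltjes transform $s(t)$ satisfies
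\[
t=-\frac\gamma s+\EE\frac d{1+sd},
\]
where $d$ has the limiting law. The right side has derivative $s^{-2}\bigl(\gamma-\EE[(sd/(1+sd))^2]\bigr)$. This is positive on $(0,\kappa]$, because $|sd/(1+sd)|$ increases with $s$. So the right side maps $(0,\kappa]$ increasingly onto $(-\infty,0]$. Continuation from $t=-\infty$ gives
\[
s(0)=\kappa,\qquad s'(0)=\kappa^2/(\gamma\Delta).
\]
If $t_-$ is the left edge of the support, then $s'(0)\le\gamma/t_-^2$. This proves (a).

The function $\EE\log(1+sd)+\gamma\log(\gamma/s)-ts-\gamma$ of $t$ has derivative $-s(t)$, and equals $\gamma\log|t|+o(1)$ at $-\infty$. It is therefore the limit of $m^{-1}\log\det(N-tI)$. Taking $t=0$ proves (b).

The event $\Omega'$ and the matrix $N$ do not change when a row $B_i^\top$ changes sign. Hence only the diagonal of $BN^{-1}B^\top$ contributes to the expectation of the form in (c) over $\Omega'$. Let $N_i$ be $N$ with $d_i$ replaced by $0$. It is independent of $B_i$, and Lemma \ref{lem:gap} applies to it. So $q_i=B_i^\top N_i^{-1}B_i/m\to s(0)=\kappa$ in probability, uniformly in $i$. By the Sherman--Morrison formula,
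\[
B_i^\top N^{-1}B_i/m=q_i/(1+d_iq_i)=\kappa p_i+o(1).
\]
These entries are bounded on $\Omega'$, and (c) follows.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\bar\theta\in\Theta$ solve \eqref{eq:S} with $\Delta_1(\bar\theta)>0$. Let $\mathcal U$ be a neighborhood of $\bar\theta$ in $\Theta$, and let $\varepsilon_0>0$. There are $\eta,\lambda>0$ such that, for each $\varepsilon>0$, the following event is overwhelming. Every stationary pair $(\mu,h)$ with $\mu\ge0$ whose state is within $\eta$ of that of $\bar\theta$ satisfies:
\begin{itemize}
\item[(a)] for some solution $\theta\in\mathcal U$ of \eqref{eq:S}, its state is within $\varepsilon$ of that of $\theta$, and $\bigl||h|-\tau\bigr|\le\varepsilon$;
\item[(b)] if $\Delta_2(\bar\theta)>0$, then $K\succeq\lambda I$;
\item[(c)] if $\Delta_2(\bar\theta)>0$ and $\bar\mu>0$, then $\lambda_{\min}(K)\le\min\{\Delta_1(\bar\theta)^{1/2},\Delta_2(\bar\theta)\}+\varepsilon_0$.
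\end{itemize}
\end{theorem}

The radius $\eta$ does not depend on $\varepsilon$. This is what will confine the branch.

\begin{proof}
We may shrink $\mathcal U$ and take it compact. Let $\mathcal N$ be the set of $(\mu,v)\in[0,\infty)\times\RR^m$ whose state is within $2\eta$ of that of $\bar\theta$. Put $d=\psi'_\mu(e+v)$.

With the law of $r$ held fixed, $\EE[\kappa\psi'/(1+\kappa\psi')]$ has derivative $\gamma\Delta_1/\bar\kappa>0$ at $\bar\kappa$. Choose $\kappa_-<\bar\kappa<\kappa_+$ close to $\bar\kappa$, and then $\eta$ small. On $\mathcal N$, the average $\av{\kappa d/(1+\kappa d)}$ is then uniformly below $\gamma$ at $\kappa_-$ and uniformly above $\gamma$ at $\kappa_+$. Lemma \ref{lem:gap} provides one lower bound $\lambda_1\in(0,1)$ for all these $d$.

To each $(\mu,v)\in\mathcal N$ we can attach $\kappa\in[\kappa_-,\kappa_+]$ and $\tau$, both in $m^{-1}\mathbb Z$, so that the vectors $u=\kappa\psi$, $u'=\kappa d/(1+\kappa d)$ and $G=(v+u)/\tau$ satisfy
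\begin{equation}\label{eq:cell}
\av{u'}=\gamma+O(1/m),\qquad\av{G^2}=1+O(1/m).
\end{equation}
Our choices can be made so that $(\tau,\kappa,\mu)\in\mathcal U$, so that $1-\av{u'^2}/\gamma\ge\Delta_1(\bar\theta)/2$, and so that $\av{u^2}/\tau^2$ is as close to $\gamma$ as we wish. Also $\av{v^2}$, $\av{\psi^2}$, $\av\omega$ and $V$ are bounded below on $\mathcal N$.

Call a pair \emph{bad} if it violates (a), (b) or (c). Call it \emph{nearly bad} if it does so with $\varepsilon/2$, $2\lambda$, $\varepsilon_0/2$ in place of $\varepsilon$, $\lambda$, $\varepsilon_0$. Let $P_m$ be the probability that $\Omega$ holds and that a bad stationary pair exists within distance $\eta$.

\smallskip
\emph{Step 1: a volume bound.}
Let $\vartheta(t)=\min\{\max\{|t|,\lambda_1\},5\}$, and let $\mathsf b_n$ be the volume of the unit ball of $\RR^n$. On $\Omega$ and $\mathcal N$ we have $1/C\le|h|\le C$, and the derivatives of $F$, $M$ and $K$ are bounded by fixed powers of $m$. Take $\delta=m^{-C_1}$, with $C_1$ a large constant, and $\delta'=\delta(1+1/m)$.

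Suppose that $(\mu_1,h_1)$ is bad and stationary, with matrix $M_1$. Round $\mu_1$ to $\mu\in\delta^2\mathbb Z$. The ellipsoid $|\vartheta(M_1)(h-h_1)|\le\delta$ has volume $\mathsf b_n\delta^n/\det\vartheta(M_1)$. On it, Taylor's formula gives $|F_\mu(h)|\le\delta'$ and $\det\vartheta(M)\ge\frac12\det\vartheta(M_1)$. Moreover, the state, $|h|$ and $K$ differ by $o(1)$ from those of the bad pair. There are polynomially many values of $\mu$, so Markov's inequality yields
\begin{equation}\label{eq:vol}
P_m\le\frac{\ee^{o(m)}}{\mathsf b_n\delta^n}\max_\mu\int_{1/C\le|h|\le C}\EE\bigl[\det\vartheta(M)\,\mathbf 1_{\mathcal B(\mu,h)}\bigr]\,dh.
\end{equation}
Here $\mathcal B(\mu,h)$ is the event that $\Omega$ holds, $(\mu,Ah)\in\mathcal N$, $|F_\mu(h)|\le\delta'$, and $(\mu,h)$ is bad up to these $o(1)$ errors.

\smallskip
\emph{Step 2: conditioning on the residual.}
Fix $h$, let $s=|h|$, and rotate $h$ to the first axis. Then $A=[v/s,\ B]$, where $v\sim N(0,s^2I)$ and $B$ is an independent standard Gaussian matrix. The inequality $|F_\mu(h)|\le\delta'$ implies $|\av{v\psi}|\le C\delta$ and $|B^\top\psi|\le m\delta'$. Given $v$, the last event has probability at most
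\[
\mathsf b_{n-1}\,\delta'^{\,n-1}\,(2\pi\av{\psi^2}/m)^{-(n-1)/2}.
\]
Let $P$ be the orthogonal projector onto $\psi^\perp$. On that event, $A$ is within $C\sqrt m\,\delta$ of $A^\circ=[v/s,\ PB]$, which is independent of $B^\top\psi$ given $v$. We may therefore replace $A$ by $A^\circ$ and factor out this probability. Let $Q(s,v)$ be the probability, over $B$, that the pair is nearly bad for $A^\circ$.

Let $N=B^\top\diag(d)B/m$. Since $\log\vartheta$ has bounded variation, interlacing gives $\det\vartheta(M)\le C\det\vartheta(N)$ for the matrix $M$ built from $A^\circ$. By Lemmas \ref{lem:gap} and \ref{lem:rm}(b), the median of $\log\det\vartheta(N)$ is $mL+o(m)$. This is uniform on $\mathcal N$, as one sees by passing to subsequences.

For each $R$, the function $\log\det\vartheta(N)$ is $C_R$-Lipschitz on $\{\|B\|\le R\sqrt m\}$. The complement of this set has probability at most $\ee^{-(R-2)^2m/2}$ when $R>2$. So deviations of order $m$ have superexponentially small probability. As $\det\vartheta(N)\le5^n$,
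\[
\EE_B\bigl[\det\vartheta(N)\,\mathbf 1_{\text{nearly bad}}\bigr]\le\ee^{mL+o(m)}\bigl(Q(s,v)+\ee^{-m}\bigr).
\]
Insert these bounds in \eqref{eq:vol}, use polar coordinates, and recall that $\mathsf b_n=\ee^{o(m)}(2\pi\ee/n)^{n/2}$. Up to a factor $\ee^{o(m)}$, the integrand in $(s,v)$ is
\begin{equation}\label{eq:integrand}
\prod_i(1+\kappa d_i)\,\Bigl(\frac{\gamma s^2}{\ee\av{u^2}}\Bigr)^{n/2}\,
\frac{\exp(-m\av{v^2}/2s^2)}{(2\pi s^2)^{m/2}}\,\bigl(Q(s,v)+\ee^{-m}\bigr).
\end{equation}

\smallskip
\emph{Step 3: a change of variables.}
The factor in front of $Q+\ee^{-m}$ is largest at $s_v=(m\av{v^2}/(m-n))^{1/2}$. Elsewhere it is smaller by $\ee^{-(m-n)j(s/s_v)}$, where $j(t)=\log t+(t^{-2}-1)/2$ is positive for $t\ne1$. Put
\[
\widetilde Q(v)=\sup_{1/C\le s\le C}\bigl(Q(s,v)+\ee^{-m}\bigr)\,\ee^{-(m-n)j(s/s_v)}\le2.
\]
Fix one of the polynomially many triples $(\tau,\kappa,\mu)$. The product in \eqref{eq:integrand} is the Jacobian of the map $v\mapsto v+u=\tau G$, whose inverse is given by \eqref{eq:prox}. On the domain of integration,
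\begin{equation}\label{eq:orth}
\av{uv}=O(1/m),\qquad\text{hence}\qquad\av{u^2}+\av{v^2}=\tau^2+O(1/m).
\end{equation}
There the $N(0,\tau^2I)$ density of $\tau G$ equals $\ee^{O(1)}(2\pi\ee\tau^2)^{-m/2}$. Dividing \eqref{eq:integrand} by this density gives
\begin{equation}\label{eq:transfer}
P_m\le\ee^{o(m)}\max_{\tau,\kappa,\mu}\EE\Bigl[\exp\bigl(m\,\Gamma(\av{u^2}/\tau^2)\bigr)\,\mathbf 1_{\mathcal C}\,\widetilde Q\Bigr],
\qquad\Gamma(t)=\frac\gamma2\log\frac\gamma t+\frac{1-\gamma}2\log\frac{1-\gamma}{1-t}.
\end{equation}
Now $G$ is a standard Gaussian vector, and $\mathcal C$ is the event that $(\mu,v)\in\mathcal N$ and that \eqref{eq:cell} and \eqref{eq:orth} hold.

\smallskip
\emph{Step 4: the exponential factor has a bounded moment.}
Consider the independent centered variables
\[
X_i=u_iG_i/\tau-u_i'-\gamma(G_i^2-1).
\]
On $\mathcal C$ we have $\av{u^2}/\tau^2=\gamma+\av X+O(1/m)$. The scalar version of $X_i$ is $X=G\tilde u-\partial_G\tilde u$, where $\tilde u=u/\tau-\gamma G$. Gaussian integration by parts gives $\EE X^2=\EE\tilde u^2+\EE(\partial_G\tilde u)^2$. At $\bar\theta$, equations \eqref{eq:S} then yield
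\begin{equation}\label{eq:var}
\EE X^2=2\gamma(1-\gamma)-\gamma\Delta_1,
\qquad\text{while}\qquad
\Gamma(\gamma+t)=\frac12\cdot\frac{t^2}{2\gamma(1-\gamma)}+O(|t|^3).
\end{equation}
Since $\Delta_1>0$, we can choose $\EE X^2<s_1<s_2<2\gamma(1-\gamma)$.

Each $X_i$ is the sum of a centered Gaussian of variance at most $Ce_i^2$ and a centered variable bounded by $C(1+G_i^2)$. Hence $\log\EE\ee^{tX_i}\le Ct^2(1+e_i^2)$ for small $|t|$. For $|e_i|\le R$ we also have $\log\EE\ee^{tX_i}=t^2\EE X_i^2/2+O_R(|t|^3)$. The $e_i^2$ are uniformly integrable under their empirical laws. So, for small $\mathcal U$, there is $t_0>0$ such that
\[
\sum_i\log\EE\ee^{tX_i}\le ms_1t^2/2\qquad(|t|\le t_0,\ m\text{ large}).
\]
Therefore $\PP(|\av X|\ge t)\le2\ee^{-mt^2/2s_1}$ for $0\le t\le s_1t_0$.

By the choices at the start of the proof, we may assume that on $\mathcal C$ we have $|\av X|\le s_1t_0$ and $m\Gamma\le m\av X^2/2s_2+O(1)$. Integrating the tail bound gives $\EE[\ee^{qm\Gamma}\mathbf 1_{\mathcal C}]\le C$ for any fixed $q\in(1,s_2/s_1)$. By H\"older's inequality in \eqref{eq:transfer}, it remains to show that $\EE[\mathbf 1_{\mathcal C}\widetilde Q]$ is exponentially small, uniformly in the triple.

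\smallskip
\emph{Step 5: reduction to an exact solution.}
Let $W$ be the $W_2$ distance from the empirical law of $(e_i,G_i)$ to $\nu\otimes N(0,1)$. It tends to zero in probability and is $m^{-1/2}$-Lipschitz in $G$. So $W\le\rho$ is overwhelming for each $\rho>0$. It thus suffices to find $\rho>0$ such that, for large $m$, we have $Q(s,v)\le\ee^{-\rho m}$ whenever $\mathcal C$ holds, $W\le\rho$ and $|s-s_v|\le\rho$.

If there is no such $\rho$, there is a sequence of counterexamples with $m\to\infty$, $W\to0$, $s-s_v\to0$ and $Q\ge\ee^{-o(m)}$. We may assume that their triples converge to some $\theta\in\mathcal U$. By \eqref{eq:cell} and \eqref{eq:orth}, $\EE u'=\gamma$ and $\EE[uv]=0$ at $\theta$, so $\theta$ solves \eqref{eq:S}. The states converge to that of $\theta$, and $s\to\tau$. Thus (a) eventually holds with $\varepsilon/2$. We reach a contradiction by showing that (b) and (c), with $2\lambda$ and $\varepsilon_0/2$, are overwhelming along this sequence.

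\smallskip
\emph{Step 6: the spectrum of $K$.}
Assume $\Delta_2(\bar\theta)>0$. If $\bar\mu>0$, let $\zeta$ be the vector $(2\mu\kappa/V)^{1/2}\varphi$. If $\bar\mu=0$, drop the rank-one term of $K$ and put $\zeta=0$, also in \eqref{eq:margins}. In both cases $\Delta_2\ge c$ on $\mathcal U$, if $\mathcal U$ is small. Below, $o(1)$ denotes a quantity that is overwhelmingly smaller than any fixed tolerance.

For $y=(y_1,y')\in\RR^n$ write
\[
f=A^\circ y=k+By',\qquad k=av-\beta u,\qquad a=y_1/s,\qquad\beta=\av{u\,By'}/\av{u^2}.
\]
Then $\kappa\av\omega\,y^\top Ky=\mathcal Q:=\av{\kappa df^2}+\av{\zeta f}^2$ and $\av{uf}=a\av{uv}$.

Let $\ell$ be in the span of $u$ and $\zeta$. Minimize $\av{\kappa d(k+By'')^2}-2\av{\ell\,By''}$ over $y''$, with $k$ fixed. By Lemma \ref{lem:rm}(c), the minimum is $\av{\kappa dk^2}-\av{p(\ell-\kappa dk)^2}$, up to $o(1)$ times the squared coefficients of $k$ and $\ell$. Since $\kappa d=1/p-1$, we obtain, with the same error,
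\begin{equation}\label{eq:dual}
\av{\kappa df^2}\ge2\av{\ell f}+\av{k^2}-\av{p(k+\ell)^2}.
\end{equation}
Let $(\beta_1,\beta_2)$ be the minimizer in \eqref{eq:margins}, let $\Phi=v+\beta_1u+\beta_2\zeta$, and choose $\ell=a\Phi-k$. Using $\av{\zeta f}^2+2a\beta_2\av{\zeta f}\ge-a^2\beta_2^2$, we find
\begin{equation}\label{eq:Qlow}
\mathcal Q\ge\gamma\tau^2(\Delta_2a^2+\beta^2)-o(1)(a^2+\beta^2).
\end{equation}
Also, $N\succeq\lambda_1I$ gives $\mathcal Q\ge\kappa\lambda_1|y'|^2/2-C(a^2+\beta^2)$. A convex combination of the two bounds gives $K\succeq2\lambda I$, with $\lambda$ depending only on $\mathcal U$ and $\lambda_1$. This proves (b).

For (c), take $y_1=s$, $\ell=\Phi-v$ and $y'=(\kappa N)^{-1}B^\top(\ell-\kappa dv)/m$. By Lemma \ref{lem:rm}(c) and the optimality of $(\beta_1,\beta_2)$,
\[
\av{u(v+By')}=\EE[up\Phi]+o(1)=o(1),\qquad\av{\zeta(v+By')}=\EE[\zeta p\Phi]+o(1)=-\beta_2+o(1).
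\]
So $\beta=o(1)$, and the inequalities leading to \eqref{eq:Qlow} become equalities up to $o(1)$. Hence $\mathcal Q=\gamma\tau^2\Delta_2+o(1)$.

Now $|y|\ge s$, and $\gamma\le\kappa\,\EE\omega$ because $u'\le\kappa\psi'\le\kappa\omega$. Therefore $\lambda_{\min}(K)\le\Delta_2(\theta)+o(1)$. Finally, a principal submatrix of $\av\omega K$ differs from $N$ by a matrix of rank at most three. Lemma \ref{lem:rm}(a) then gives $\lambda_{\min}(K)\le\Delta_1(\theta)^{1/2}+o(1)$. For small $\mathcal U$ this proves (c).
\end{proof}

\section{Global continuation of the solution branch}
\label{sec:global}

We first show that the scalar curve can end at a positive level only by losing stability. At any solution of \eqref{eq:S},
\[
\gamma\le\frac\kappa{1+\kappa},\qquad\gamma\le\kappa\,\EE\psi'=\kappa\,\EE\omega\,(1-2\mu\mathcal E),\qquad\gamma\tau^2\le\kappa^2\,\EE[\omega r^2].
\]
Consequently,
\begin{equation}\label{eq:apriori}
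\kappa\ge\gamma,\qquad2\mu\mathcal E<1,\qquad\tau^2\le\mathcal E/(\gamma c_0^2).
\end{equation}

\begin{proposition}\label{prop:end}
If $E_*>0$, then $\theta(E)$ has a limit point $\theta_*\in\Theta$ as $E\downarrow E_*$. This point solves \eqref{eq:S}, and $\min\{\Delta_1,\Delta_2\}=0$ there.
\end{proposition}

\begin{proof}
By \eqref{eq:apriori}, there is a limit point $(\tau,\kappa,\mu)$ in the closure of $\Theta$, with $\kappa>0$. We have $u^2\ge cz^2\ee^{-2\mu z^2}$, and $e$ is not almost surely zero. So $\EE u^2$ stays away from zero, and $\tau>0$. If $\mu=0$, the equations $\EE[uG]=\gamma\tau$ and $\EE u^2=\gamma\tau^2$ identify the limit as $\theta_0$, contradicting $E_*<E_0$.

Let $\varrho$ be the density of $z$, which is positive and continuous. Along the curve,
\[
\int\frac{\varrho(t+\kappa\psi_\mu(t))}{1+\kappa\psi_\mu'(t)}\,dt=\EE p^2=1-\gamma-\gamma\Delta_1<1.
\]
At $\kappa=1/c_0$ the denominator has a double zero, so Fatou's lemma excludes this value. Thus $\theta_*\in\Theta$. If both margins were positive at $\theta_*$, Lemma \ref{lem:curve} would extend the curve.
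\end{proof}

\begin{theorem}\label{thm:global}
\leavevmode
\begin{itemize}
\item[(a)] For every $E_1\in(E_*,E_0)$ there is $\lambda>0$ such that, with probability tending to one, the branch exists on $[E_1,\Euw]$ and satisfies $K\succeq\lambda I$ there. Uniformly on this interval, its state converges in probability to that of $\theta(\min\{E,E_0\})$, and
\[
|x(E)-\xt|-\tau(\min\{E,E_0\})\longrightarrow0.
\]
\item[(b)] If $E_*>0$, then for every $\lambda>0$ there is $E_1\in(E_*,E_0)$ such that $\lambda_{\min}(K)<\lambda$ at level $E_1$, with probability tending to one.
\end{itemize}
In particular, for each $\varepsilon>0$ and all sufficiently small $\lambda>0$,
\[
\PP(|E_\lambda-E_*|\le\varepsilon)\longrightarrow1.
\]
\end{theorem}

\begin{proof}
By rotation invariance, the OLS residual is $\beta e+\sqrt{\beta(1-\beta)}\,|e|\,\xi$, where $\beta\to1-\gamma$ in probability and $\xi$ is uniform on the unit sphere of $e^\perp$. So the initial state converges to that of $\theta_0$, and $\Euw\to E_0$.

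Fix $E_2\in(E_*,E_1)$. By Lemma \ref{lem:curve}, each point of the arc $\theta([E_1,E_0])$ has a neighborhood $\mathcal U$ in which all solutions of \eqref{eq:S} belong to $\theta([E_2,E_0])$. Apply Theorem \ref{thm:local} with these neighborhoods, and cover the states of the arc by finitely many balls of half the resulting radii.

We obtain $\eta,\lambda>0$ such that, with probability tending to one, every stationary pair whose state is within $\eta$ of the arc has the following properties. It satisfies $K\succeq\lambda I$, and for some $E'\in[E_2,E_0]$ its state and $|h|$ are within $o(1)$ of the state of $\theta(E')$ and of $\tau(E')$. The MSE is a continuous function of the state, so the level $E$ of the pair equals $E'+o(1)$.

Let $\mathcal D(E)$ be the distance between the state of the branch and that of $\theta(\min\{E,E_0\})$. This function is continuous, and $\mathcal D(\Euw)=o(1)$. We have just shown that, uniformly for $E\ge E_1$, the inequality $\mathcal D(E)\le\eta$ implies $\mathcal D(E)=o(1)$. Hence $\mathcal D$ never reaches $\eta$. So $(\mu,h)$ stays bounded and $K\succeq\lambda I$, and the branch extends past $E_1$. This proves (a).

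For (b), Proposition \ref{prop:end} gives $E_1$ at which $\min\{\Delta_1^{1/2},\Delta_2\}<\lambda/2$. Combine (a) with Theorem \ref{thm:local}(c) at $\theta(E_1)$.
\end{proof}

\begin{remark}\label{rem:fold}
Suppose that $\Delta_1(\theta_*)>0$ and that $\theta_*$ is a turning point, that is, a strict local minimum of $\mathcal E$ among the solutions of \eqref{eq:S}. Then $\Emin$ itself converges to $E_*$ in probability. Indeed, the branch enters the ball of Theorem \ref{thm:local} around $\theta_*$ at levels arbitrarily close to $E_*$. By part (a) of that theorem, stationary pairs on the boundary of the ball have $E\ge E_*+c$, and those inside have $E\ge E_*-o(1)$.
\end{remark}

\section{Asymptotic analysis}
\label{sec:asym}

Let $S=\{i:e_i=0\}$ be the set of clean equations. We say that \emph{recovery} occurs if $\Emin=0$ and $x(E)\to\xt$ as $E\downarrow0$. It is \emph{$\lambda$-regular} if, in addition, $K\succeq\lambda I$ along the whole branch. We say that \emph{regular recovery holds} if, for some $\lambda>0$, the probability of $\lambda$-regular recovery tends to one. It \emph{fails} if this probability tends to zero for every $\lambda>0$.

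\begin{lemma}\label{lem:zero}
If $E_*=0$, then $\alpha\ge(1+c_0)\gamma$. Moreover, $\mu(E)\to\infty$ and $\mu(E)\tau(E)^2\to0$ as $E\downarrow0$.
\end{lemma}

\begin{proof}
By \eqref{eq:apriori}, $\tau\to0$ and $\sqrt\mu\,\tau$ is bounded. The lower bound on $\EE u^2$ in the proof of Proposition \ref{prop:end} then forces $\mu\to\infty$. Pass to a subsequence on which $\kappa$ converges and $\sqrt\mu\,\tau\to y$.

On $\{e\ne0\}$, the bounded variable $\sqrt\mu\,u$ tends to zero. On $\{e=0\}$ it tends to $U(yG)$, where $U$ is the odd, nonlinear function $z\mapsto u$ for $\mu=1$ and the limiting $\kappa$. If $y>0$, then \eqref{eq:S}, $\Delta_1>0$ and Fatou's lemma give
\[
\alpha\,\EE U(yG)^2=\gamma y^2\ge\alpha y^2\,\EE U'(yG)^2.
\]
This contradicts the Gaussian Poincar\'e inequality, which is strict for nonlinear functions. So $y=0$.

It follows that $u'\to\mathbf 1_{\{e=0\}}\kappa/(1+\kappa)$ almost surely. Since $u'$ is bounded in $L^2$, we get $\gamma=\alpha\kappa/(1+\kappa)\le\alpha/(1+c_0)$.
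\end{proof}

Theorem \ref{thm:global} covers only compact ranges of $E$. The next lemma covers the rest of the branch.

\begin{lemma}\label{lem:trap}
Let $\alpha>(1+c_0)\gamma$. There are $\eta,\rho,\lambda>0$, depending only on $\alpha$ and $\gamma$, for which the following holds with probability tending to one. Suppose that the branch passes through $(\mu_1,h_1)$ with $\sqrt{\mu_1}\,|h_1|\le\rho$, and that
\begin{equation}\label{eq:few}
\#\{i:\ \eta\le\sqrt\mu\,|e_i|\le1/\eta\}\le\eta m\qquad\text{for all }\mu\ge\mu_1.
\end{equation}
Then the branch continues from there to $E=0$ with $K\succeq\lambda I$. Moreover, $x(E)\to\xt$, and $w(E)$ tends to the uniform distribution on $S$.
\end{lemma}

\begin{proof}
Choose $\kappa<1/c_0$ with $\alpha\kappa/(1+\kappa)>\gamma$. For a set $T$ of indices, let $d^T$ equal $-c_0$ on $T$, $1$ on $S\setminus T$, and $0$ elsewhere. Lemma \ref{lem:gap} applies, with fixed constants, to all $d^T$ with $|T|/m$ small. A union bound gives $\eta_1,\lambda>0$ such that $A^\top\diag(d^T)A/m\succeq2\lambda I$ for all $|T|\le\eta_1m$, with overwhelming probability. We work on this event and on $\Omega$.

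Choose $\eta_2$ so that $\psi_1'(t)\ge1-\lambda/4$ for $|t|\le2\eta_2$, and $\psi_1'(t)\ge-\lambda/4$ for $|t|\ge1/\eta_2-\eta_2$. Take $\rho^2=\eta_1\eta_2^2/8$ and $\eta\le\min\{\eta_1/2,\eta_2\}$.

Let $\mu\ge\mu_1$ and $\sqrt\mu\,|h|\le\rho$. Let $T$ consist of the indices counted in \eqref{eq:few} and those with $\sqrt\mu\,|v_i|>\eta_2$. Then $|T|\le\eta_1m$ and $\psi'\ge d^T-\lambda/4$. So $M\succeq\lambda I$ on this whole ball. If $h$ is stationary, it follows that
\begin{equation}\label{eq:trap}
\lambda\sqrt\mu\,|h|\le\sqrt\mu\,|F_\mu(0)|\le2\av{\psi_1(\sqrt\mu\,e)^2}^{1/2}\le C\sqrt\eta\le\lambda\rho/2,
\end{equation}
provided $\eta$ is small enough.

By Lemma \ref{lem:K}, $\mu$ increases while the branch is in this region, and by \eqref{eq:trap} the branch cannot leave it. There $K\succeq M\succeq\lambda I$. The clean equations give $\av\omega\ge c$, so $\mu E\le C$. Thus $(\mu,h)$ is bounded when $E$ is bounded away from zero, and $\Emin=0$.

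As $E\downarrow0$ we have $\mu\to\infty$, since otherwise $e$ would lie in the range of $A$. For fixed data, $\psi_1(\sqrt\mu\,e)\to0$, so \eqref{eq:trap} gives $\sqrt\mu\,|h|\to0$. The limits of $x$ and $w$ follow.
\end{proof}

\begin{theorem}\label{thm:recovery}
If $E_*>0$, and in particular if $\alpha<(1+c_0)\gamma$, regular recovery fails. If $E_*=0$ and $\alpha\ne(1+c_0)\gamma$, regular recovery holds. In that case, with probability tending to one, the weights converge to the uniform distribution on $S$, and $S$ is the unique largest consistent subsystem.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{thm:global}(b) and Lemma \ref{lem:zero}.

In the second case, $\alpha>(1+c_0)\gamma$. Condition \eqref{eq:few} holds for large $\mu_1$, because $\nu(0<|e|\le t)\to0$ as $t\to0$. By Lemma \ref{lem:zero} and Theorem \ref{thm:global}(a), the branch meets the hypotheses of Lemma \ref{lem:trap} at some fixed small level $E_1$. Finally, almost surely no $x\ne\xt$ satisfies $n+1$ equations, whereas $|S|>n$.
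\end{proof}

We now turn to tall systems, that is, to small $\gamma$. Write $\sigma=(2\mu)^{-1/2}$ and $Y=\tau^2/\sigma^2$.

\begin{lemma}\label{lem:tall}
Consider a sequence of solutions of \eqref{eq:S}, where $\nu$ may vary, along which $\gamma,\kappa,Y\to0$ and $\EE\psi_\mu'(e)\ge g>0$. Then $\kappa=O(\gamma)$, $Y=O(\gamma)$, $\Delta_1\to1$ and $\liminf\Delta_2\ge1$.
\end{lemma}

\begin{proof}
Since $|\psi|\le\sigma$, we have $|r-e|/\sigma\le\sqrt Y|G|+\kappa$. So the bounded variable $u'/\kappa-\psi'_\mu(e)$ tends to zero in probability, and $\gamma=\kappa(\EE\psi'_\mu(e)+o(1))$. Also $\gamma Y\le\kappa^2$ and $\EE u'^2=O(\kappa^2)$. The last claim follows from \eqref{eq:D2low}, because $\EE(u/\tau)^2=\gamma\to0$.
\end{proof}

\begin{theorem}\label{thm:tall}
Let $g_\nu=\inf_{\mu\ge0}\EE[(1-2\mu e^2)\ee^{-\mu e^2}]$.
\begin{itemize}
\item[(a)] For each $g>0$ there is $\gamma_g>0$ such that regular recovery holds whenever $g_\nu\ge g$ and $\gamma<\gamma_g$.
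\item[(b)] If $g_\nu<0$ and $\gamma$ is small enough, the probability of recovery, regular or not, tends to zero.
\end{itemize}
In particular, the breakdown point for tall systems is $\gamma_0$. If $1-\alpha<\gamma_0$, regular recovery holds for every law of the gross errors once $\gamma$ is below a bound depending only on $\alpha$. If $1-\alpha>\gamma_0$ and all gross errors equal $1$, the probability of recovery tends to zero for all small $\gamma$.
\end{theorem}

\begin{proof}
The last assertions follow from (a) and (b), since $g_\nu\ge\alpha-c_0(1-\alpha)$, with equality for constant gross errors.

(a) Letting $\mu\to\infty$ shows that $\alpha\ge g$. By Theorem \ref{thm:recovery}, it suffices to show that $E_*=0$. Suppose instead that $E_*>0$ along a sequence with $\gamma\to0$. On the scalar curve, $\max\{\kappa,Y\}$ starts at $O(\gamma)$. By Lemma \ref{lem:tall}, it cannot take the value $\sqrt\gamma$ for small $\gamma$. So that lemma applies to the points $\theta_*$, which contradicts Proposition \ref{prop:end}.

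(b) Recovery is impossible if $\alpha=0$, because $E\ge\min_ir_i^2$. So let $\gamma<\alpha$, and suppose that recovery occurs. Then $\mu\to\infty$ as $E\downarrow0$. Split the equation $\av{v\psi}=0$ into clean and corrupted terms. With constants depending on the fixed data, this gives
\[
c|h|^2\ee^{-C\mu|h|^2}\le C|h|\ee^{-c\mu}.
\]
Hence $\mu|h|^2\to0$, and the weights become uniform on $S$. Since $dH/dE=\mu\ge0$,
\begin{equation}\label{eq:Hlow}
H(w(E))\ge\log|S|\qquad\text{along the whole branch.}
\end{equation}

Choose $t>0$ with $\EE\psi'_{1/2t}(e)<0$. Along the branch, $\sigma^2+|h|^2$ goes from $\infty$ to $0$, so it equals $t$ at some point. We show that, with probability tending to one, no such point exists. Symmetrization, the contraction principle \cite{LT} and Gaussian concentration give, for each Lipschitz function $f$,
\begin{equation}\label{eq:ulln}
\sup_{|h|^2\le t}\bigl|\av{f(e+Ah)}-\EE f(e+|h|G)\bigr|\le C\,\mathrm{Lip}(f)\sqrt{t\gamma}+o_{\PP}(1).
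\end{equation}

Suppose first that $\sigma\le\sigma_1$, where $\sigma_1^2\le t/2$ is chosen below. The density of $e+|h|G$ on $[-1,1]$ then lies between two positive constants. Fix a small $\eta$. For small $\gamma$, \eqref{eq:ulln} shows that at most $C\eta m$ indices have $|r_i|\le\eta$, and at least $c\eta m$ have $|r_i|\le\eta/2$. The indices with $|r_i|>\eta$ therefore carry weight at most $(c\eta)^{-1}\exp(-3\eta^2/8\sigma_1^2)$. Choose $\sigma_1$ so that this is at most $1/2$. Then $H(w)\le\log(2m\sqrt{C\eta})$, which contradicts \eqref{eq:Hlow} if $\eta$ is small.

Suppose next that $\sigma>\sigma_1$. Gaussian convolution gives
\[
\EE\psi'_\mu(e+|h|G)=(\sigma^2/t)^{3/2}\,\EE\psi'_{1/2t}(e)\le-2c.
\]
Apply \eqref{eq:ulln} on a finite net of values $\sigma\in[\sigma_1,\sqrt t]$. For small $\gamma$ we get $\av{\psi'}\le-c$. All rows of $A$ have squared norm $n(1+o(1))$, so $\tr M\le-cn/2$. But $K\succ0$, so $M$ has at most one negative eigenvalue, and $\tr M\ge-4$ on $\Omega$. This is a contradiction.
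\end{proof}

A breakdown point above $1/2$ is possible here because the errors are independent of a centered design, so they cannot imitate a second solution.

\section{Illustrations}
\label{sec:ex}

We compare the method with $\ell_1$ regression in two cases that can be solved by hand. By \cite{DT,ALMT}, $\ell_1$ regression recovers $\xt$ with probability tending to one if
\begin{equation}\label{eq:l1}
1-\gamma>\min_{t\ge0}\bigl\{(1-\alpha)(1+t^2)+\alpha\,\EE(|G|-t)_+^2\bigr\},
\end{equation}
and with probability tending to zero under the reverse inequality. This does not depend on the magnitudes of the errors.

\subsection{Example 1: widely spread errors}

Let $\alpha>(1+c_0)\gamma$, and suppose that $\nu(t\le|e|\le2t)\le\eta'$ for all $t>0$. Magnitudes that are log-uniform over a long range have this property. If $\eta'$ is small in terms of $\alpha$ and $\gamma$, then \eqref{eq:few} holds with $\mu_1=0$. Lemma \ref{lem:trap} gives regular recovery. The necessary condition of Theorem \ref{thm:recovery} is therefore sharp.

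For $m=2n$, any corrupted fraction below $(1-c_0)/2\approx0.277$ is tolerated if the errors are spread widely enough. The threshold given by \eqref{eq:l1} is about $0.193$.

\subsection{Example 2: Gaussian errors}

Let the gross errors be $N(0,1)$; their variance is immaterial by scaling. For small $\alpha$, the minimum in \eqref{eq:l1} is $1-2\alpha^2/\pi+o(\alpha^2)$. So $\ell_1$ regression has the threshold $\alpha\sim\sqrt{\pi\gamma/2}$. The entropy branch has a different exponent.

\begin{proposition}\label{prop:gauss}
Let $\alpha=a\gamma^{3/5}$ with $a>0$ fixed, and let
\[
a_c=5^{5/2}\,2^{-27/10}\,3^{-21/10}=0.856\ldots
\]
For all sufficiently small $\gamma$, regular recovery holds if $a>a_c$ and fails if $a<a_c$.
\end{proposition}

\begin{proof}
Consider a sequence of solutions of \eqref{eq:S} with $\gamma\to0$ and $Y\le1$. The law of $z$ is a mixture of $N(0,s^2)$ with $s^2=\tau^2$ (clean) and with $s^2=1+\tau^2$ (corrupted). For either component, $\EE u'=\EE[zu]/s^2$. The bounds $|z|/(1+\kappa)\le|r|\le|z|$ show that its means of $u'$ and $u^2$ are
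\[
\kappa\,(1+s^2/\sigma^2)^{-3/2}\qquad\text{and}\qquad\kappa^2s^2\,(1+2s^2/\sigma^2)^{-3/2},
\]
up to factors between $(1+\kappa)^{-3}$ and $(1+\kappa)^3$. In particular $\gamma\ge c\alpha\kappa$. So $\kappa\to0$ and $\alpha\kappa^2=o(\gamma)$. After passing to a subsequence, there are two cases.

\emph{Case 1: $\sigma$ is bounded below.} Then $\kappa=O(\gamma)$, $Y\le\kappa^2/\gamma\to0$ and $\EE\psi_\mu'(e)\ge c$. By Lemma \ref{lem:tall}, both margins are eventually positive.

\emph{Case 2: $\sigma\to0$.} Put $\beta=\sigma^3/\alpha$ and $q=(1+Y)^{-3/2}$. Equations \eqref{eq:S} become $\gamma\sim\kappa\alpha(q+\beta)$ and $\gamma Y\sim2^{-3/2}\kappa^2\sigma$. Eliminating $\kappa$ gives
\begin{equation}\label{eq:f}
f(Y,\beta):=Y(q+\beta)^2\beta^{-1/3}\longrightarrow k:=2^{-3/2}a^{-5/3}.
\end{equation}
Since $\int(1-t^2)^2\ee^{-t^2}dt=3\sqrt\pi/4$, we have $\EE u'^2=\frac32\,2^{-3/2}\kappa^2\sigma+o(\gamma)$.

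Next, expand the square in \eqref{eq:D2low}. On the clean component, $|u|\le\kappa\tau|G|$. On the corrupted one, $\EE[G\mid z]=\tau z/s^2$ and $\EE[G^2\mid z]=s^{-2}+\tau^2z^2/s^4$. So the terms containing $u/\tau$ are $O(\alpha\kappa^2+\kappa^2\sigma^3+\kappa\gamma)=o(\gamma)$, and
\[
\EE[u'G^2]=\alpha\kappa(1-2Y)(1+Y)^{-5/2}+\kappa\sigma^3+o(\gamma).
\]
With $\beta_0(Y)=(2Y-1)(1+Y)^{-5/2}$, we conclude that
\begin{equation}\label{eq:gm}
\Delta_1=1-\tfrac32Y+o(1),\qquad\Delta_2\ge\frac{\beta-\beta_0(Y)}{q+\beta}-o(1).
\end{equation}

For fixed $Y>0$, the function $f$ decreases in $\beta$ up to $\beta=q/5$ and then increases. Its minimum is $36\cdot5^{-5/3}\,Y(1+Y)^{-5/2}$. This minimum is largest at $Y=2/3$, where it equals $k_c=24\cdot3^{5/2}\,5^{-25/6}$. The condition $a>a_c$ is the same as $k<k_c$.

Let $k>k_c$, and suppose that $E_*=0$ along a sequence $\gamma\to0$. The scalar curve starts at $Y=0$. It cannot reach $Y=1$, by Case 1 and \eqref{eq:gm}. By Lemma \ref{lem:zero}, $\beta$ goes from $\infty$ to $0$, so the curve has a point with $\beta=q/5$. These points fall under Case 2, and \eqref{eq:f} gives $k\le k_c$, a contradiction.

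Let $k<k_c$, and choose $Y_1\in(1/2,2/3)$ with $\min_\beta f(Y_1,\beta)>k$. For small $\gamma$, no solution has $Y=Y_1$. So $Y<Y_1$ on the curve. Suppose that $E_*>0$ along a sequence $\gamma\to0$. The points $\theta_*$ then fall under Case 2, with $\Delta_2=0$. By \eqref{eq:f} and \eqref{eq:gm}, they have a limit $(Y,\beta)$ with $1/2<Y\le Y_1$ and $0<\beta\le\beta_0(Y)<q/5$. Hence
\[
k=f(Y,\beta)\ge f(Y,\beta_0(Y))=9Y^3(1+Y)^{-25/6}(2Y-1)^{-1/3}.
\]
The logarithmic derivative of the right side is
\[
-\frac{(2-3Y)(3-2Y)}{2Y(1+Y)(2Y-1)},
\]
which is negative on $(1/2,2/3)$. At $Y=2/3$ the right side equals $k_c$. So $k>k_c$, a contradiction. Theorem \ref{thm:recovery} completes the proof in both cases.
\end{proof}

The comparison is between two methods that do not use the law of the errors. We make no claim of optimality among all algorithms.

\section{Conclusions}
\label{sec:concl}

For Gaussian systems with independent errors, the maximum entropy branch has a deterministic limit. Two explicit margins determine the level at which it loses uniform nondegeneracy, and whether it reaches the true solution before that happens. For tall systems, the breakdown point is $1/(1+2\ee^{-3/2})$.

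When the scalar curve ends with $\Delta_1=0$, we have shown that $\lambda_{\min}(K)$ falls below every fixed tolerance. We have not shown that it vanishes, so the convergence of $\Emin$ to a positive $E_*$ is proved only at the turning points of Remark \ref{rem:fold}. For the same reason, the negative parts of Theorem \ref{thm:recovery} and Proposition \ref{prop:gauss} concern regular recovery only. The boundary case $\alpha=(1+c_0)\gamma$, the range $\gamma\ge\gamma_0$, structured matrices, and errors that depend on $A$ are not covered.

\end{document}
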